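# Discrete minimax estimation beyond trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove sharp minimax bounds in total variation for coordinatewise non-increasing densities on $\{1,\dots,k\}^d$, for estimates that are themselves densities. When $d$ is fixed and $\tau=(\log k)^d/n\to\infty$, we find one minus the minimax risk, with a relative error that is polynomially small in $\tau$. For $d=1$ it is asymptotic to $\sqrt{2\log\tau/\tau}$, with or without convexity. For all $k$, $d$ and $\varepsilon\le c/k$, we find the sample size needed for risk $\varepsilon$ up to a factor polynomial in $d/\varepsilon$. Tree-based histograms are far from optimal in the first setting when $d=1$, and in the second when $k$ and $\varepsilon$ are fixed and $d\to\infty$.

**Keywords:** density estimation, minimax theory, monotone density, convex density, histogram, graph containers.

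## 1. Introduction

Minimax results for shape-constrained densities in $L_1$ usually give the risk up to a constant factor. There are two situations in which this leaves the main question open. When the risk is close to 1, it does not say how much the sample reveals. When the dimension is large, a constant factor in the risk can be worth an exponential factor in the sample size.

Birgé [5, 6] found the minimax rate for bounded monotone densities on an interval, and Biau and Devroye [4] found it for block decreasing densities in a fixed dimension. Devroye and Reddad [9] used trees to treat non-increasing densities on $\{1,\dots,k\}$. Their rate has three regimes: it is $\sqrt{k/n}$ for $k<2n^{1/3}$, then $(\log(k/n^{1/3})/n)^{1/3}$, and finally 1 for $k\ge n^{1/3}2^n$. They proved an analogue for convex densities, and proposed carrying the method over to $\{1,\dots,k\}^d$. Devroye and Hamdan [8] later showed that a greedy tree attains the rate $n^{-1/3}$ in the continuous case.

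The published bounds in high dimension are far apart. Acharya, Daskalakis and Kamath [1] reach error $\varepsilon$ with $O((d\log k/\varepsilon^2)^d/\varepsilon^2)$ samples. For $k=2$ and small fixed error, Rubinfeld and Vasilyan [14] give the upper bound $2^{d-\Theta(d^{1/5})}$ and the lower bound $\Omega(2^{0.15d})$.

Here we obtain matching bounds at both ends of the range of $k$. In the third regime, we determine how far the risk is from 1, including the constant. In high dimension, we determine the exact exponent of the sample complexity where monotonicity begins to help, uniformly in $k$. We then give examples showing that histograms attain neither bound, however their boxes are chosen.

## 2. Preliminaries and summary

Logarithms are natural, $n\ge1$ and $k\ge2$. For densities $f$ and $q$ on a finite set,
$$\mathrm{TV}(f,q)=\sum_x(f(x)-q(x))_+=1-\sum_x\min\{f(x),q(x)\}.$$
We call the last sum the *overlap* of $f$ and $q$. The minimax risk of a class $\mathcal F$ is
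$$\mathcal R_n(\mathcal F)=\inf_{\hat f_n}\sup_{f\in\mathcal F}\mathbf E\,\mathrm{TV}(\hat f_n,f),$$
where $\hat f_n$ is computed from $n$ independent samples from $f$, possibly with randomization.

We require $\hat f_n$ to be a density. In [9] it may be any real function. The two conventions differ by at most a factor of 2 in the minimax risk, but the choice matters for sharp results: the zero function has $L_1$-error 1 for every $f$.

Let $\mathcal B_{k,d}$ be the class of *block decreasing* densities on $\{1,\dots,k\}^d$, that is, those which are non-increasing in each coordinate. Let $\mathcal F_{k,\ell}$ be the class of densities on $\{1,\dots,k\}$ whose forward differences satisfy $(-1)^j\Delta^jf\ge0$ for $1\le j\le\ell$. The two classes of [9] are $\mathcal F_{k,1}=\mathcal B_{k,1}$ and $\mathcal F_{k,2}$.

For independent uniform variables $U_i$ on $[0,1]$, put
$$\psi_d(z)=\mathbf E\min\{z,1/(U_1\cdots U_d)\}.$$
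This function is increasing and concave. It equals $z$ for $z\le1$, and $\sum_{j=0}^d(\log z)^j/j!$ for $z\ge1$. Define
$$\delta_d(\tau)=\min_{z\ge1}\left(\frac z\tau+\frac{\psi_d(z)}z\right).$$
Comparison with $z=\sqrt\tau$ shows that any minimizer is $\tau^{1/2+o(1)}$ as $\tau\to\infty$. Hence
$$\delta_d(\tau)\sim2\sqrt{\frac{(\log\tau)^d}{2^d\,d!\,\tau}}.$$

**Theorem 2.1.** *Fix $d\ge1$, and let $\tau=(\log k)^d/n$. As $\tau\to\infty$, uniformly in $n$ and $k$,*
$$1-\mathcal R_n(\mathcal B_{k,d})=\left(1+O(\tau^{-1/(5d+5)})\right)\delta_d(\tau).$$
*Moreover, for every fixed $\ell\ge1$, as $\tau=(\log k)/n\to\infty$,*
$$1-\mathcal R_n(\mathcal F_{k,\ell})\sim\sqrt{\frac{2\log\tau}{\tau}}.$$

Thus convexity, which changes the exponent in the second regime, does not even change the leading constant when $\tau\to\infty$.

Let $n^*(k,d,\varepsilon)$ be the least $n\ge1$ for which $\mathcal R_n(\mathcal B_{k,d})\le\varepsilon$. Let $p_\beta(s)\propto e^{-\beta s}$ be the truncated geometric law on $\{0,\dots,k-1\}$, and let $h_k(\beta)$ be its entropy.

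**Theorem 2.2.** *There are universal constants $c,C>0$ with the following property. Let $k\ge2$, $d\ge1$ and $0<\varepsilon\le c/k$, and define $\beta$ by $\varepsilon=\tanh(\beta/4)$. Then*
$$\frac{c}{kd^2}\,e^{d\,h_k(\beta)}\le n^*(k,d,\varepsilon)\le\left(\frac d\varepsilon\right)^Ce^{d\,h_k(\beta)}.$$

Differentiation gives
$$h_k(0)=\log k,\qquad 0\le-h_k'(\beta)=\beta\operatorname{Var}(p_\beta)\le\beta k^2,\tag{1}$$
and the variance is of order $k^2$ when $\beta k\le1$. Consequently, for $\varepsilon\le c/(2k)$ and $n=\lceil e^{dh_k(\beta)}\rceil$, we have $\mathcal R_n(\mathcal B_{k,d})\sim\varepsilon$ whenever $d(k\varepsilon)^2/\log(d/\varepsilon)\to\infty$. Here $k$ may grow with $d$.

Say that a density has *$m$ pieces* if it is affine on each of at most $m$ disjoint boxes and vanishes elsewhere. A histogram of $n$ observations on any partition into boxes has $n$ pieces. This includes the greedy tree-based estimator of [9].

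**Theorem 2.3.**

(a) *Let $f(x)\propto1/x$ on $\{1,\dots,k\}$, and suppose that $\tau=(\log k)/n\ge1$. Every density $q$ with $n$ pieces satisfies $1-\mathrm{TV}(f,q)\le(1+\log2\tau)/\tau$.*

(b) *Fix $k\ge2$ and $0<\alpha<\log k$. There are $f_d\in\mathcal B_{k,d}$ such that $\mathrm{TV}(f_d,q)\to1$ as $d\to\infty$, uniformly over densities $q$ with $e^{\alpha d}$ pieces.*

By (a), the worst-case overlap of a histogram is at most of the order of the square of the optimal overlap. By (b), for fixed $k$ and $\varepsilon\le c/k$, histograms have risk tending to 1 at sample sizes for which the minimax risk is at most $\varepsilon$.

The upper bounds on the risk are proved in Sections 3 and 4, and Theorem 2.3 in Section 5. The matching lower bounds are in Appendix A.

## 3. Very large supports

We identify a density on $\{1,\dots,k\}^d$ with the corresponding step density on $(0,k]^d$. Subtracting independent uniform vectors from the observations produces a sample from the step density. Conversely, a continuous estimate can be integrated over unit cells, with any outside mass moved to an arbitrary point. This does not decrease its overlap with a step density.

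Write $\lambda(x)=1/(x_1\cdots x_d)$. Among block decreasing densities, uniform densities on boxes anchored at the origin overlap least with multiples of $\lambda$.

**Proposition 3.1.** *If $g$ is a block decreasing density on $(0,\infty)^d$ and $z>0$, then $\int\min\{zg,\lambda\}\ge\psi_d(z)$.*

*Proof.* Let $X\sim g$. Let $g_i$ and $G_i$ be the conditional density and distribution function of $X_i$ given $X_1,\dots,X_{i-1}$. The variables $U_i=G_i(X_i)$ are independent and uniform; this is Rosenblatt's transformation [12]. Since $g_i$ is non-increasing, $X_ig_i(X_i)\le U_i$. Multiplying gives $g(X)/\lambda(X)\le U_1\cdots U_d$. Therefore
$$\int\min\{zg,\lambda\}=\mathbf E\min\{z,\lambda(X)/g(X)\}\ge\psi_d(z).\qquad\square$$

*Proof of the upper bound on the risk in Theorem 2.1.* Since $\mathcal F_{k,\ell}\subseteq\mathcal B_{k,1}$, it suffices to treat $f\in\mathcal B_{k,d}$. We use the coordinates $u_i=\log x_i$, which leave overlaps unchanged. Let $F$ be the density in these coordinates. For large $\tau$, set
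$$a=2\log\tau,\quad \eta=\tau^{-1/(5d+5)},\quad S=a/\eta,\quad \zeta=\frac{\eta}{2S^d}=\tau^{-1/5+o(1)}.$$
Let $D=[-2a,\log k]^d$ and $b=(1-\eta)/\operatorname{vol}(D)$. Since $\log k\ge\tau^{1/d}$,
$$nb=(1+O(\eta))/\tau.\tag{2}$$

Partition $\mathbb R^d$ by a uniformly shifted grid of cubes of side $S$, and let $N_Q$ count the observations in the cube $Q$. Our estimate is the density
$$q(u)=b\,\mathbf 1_D(u)+\frac{\eta N_Q}{nS^d},\qquad u\in Q.$$

The *core* of $Q=v+[0,S)^d$ is the box
$$Q^\circ=(v+[a,S)^d)\cap[-a,\log k]^d.$$
The marginals of the step density are bounded by 1. So the total mass of the cores, averaged over the shift, is at least $(1-\eta)^d(1-de^{-a})=1-O(\eta)$. It is therefore enough to fix the shift and prove, for each cube with $w=\int_{Q^\circ}F>0$, that
$$\mathbf E\int_Q\min\{F,q\}\ge(1-O(\eta))\,\delta_d(\tau)\,w.\tag{3}$$

Put $W=\int_QF$. Monotonicity gives $F(u-y)\ge e^{-\sum y_i}F(u)$ for $y\ge0$. Integrating over $y\in[0,a]^d$ shows that $F\le2W$ on $Q^\circ$.

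*Case 1: $nW\ge\zeta$.* On $Q^\circ$ we have
$$\min\{F,q\}\ge F\min\{1,\zeta N_Q/(nW)\}.$$
The last factor has expectation at least $\zeta/16$. For $nW\le1$, this follows from $\mathbf P\{N_Q\ge1\}\ge nW/2$. For $nW>1$, it follows from the Paley–Zygmund bound $\mathbf P\{N_Q\ge nW/2\}\ge1/8$. Since $\zeta/16\ge\delta_d(\tau)$ for large $\tau$, we get (3).

*Case 2: $nW<\zeta$.* The overlap on $Q$ is always at least
$$J=\int_{Q\cap D}\min\{F,b\}.$$
If an observation falls in $Q^\circ$, then $q\ge2\zeta/n\ge F$ on $Q^\circ$, and the overlap is at least $w$. This event has probability between $(1-\zeta)nw$ and $\zeta$. Hence
$$\mathbf E\int_Q\min\{F,q\}\ge(1-\zeta)(J+nw^2).\tag{4}$$

To bound $J$, let $y$ and $y'$ be the lower and upper corners of $Q^\circ$. In the original coordinates, put
$$g(x)=f(x\vee e^y)\,\mathbf 1\{x\le e^{y'}\},$$
with all operations taken coordinatewise. Then $g$ is block decreasing, $g\le f$, and $w':=\int g\ge w$.

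The function $g$ does not depend on $x_i$ when $x_i\le e^{y_i}$. So at most $de^{-a}w'$ of its mass lies outside the box $\{y_i-a\le u_i\le y_i'\text{ for all }i\}$. Up to a null set, this box is contained in $Q\cap D$. It follows that $w'\le2W$, and Proposition 3.1 gives
$$J\ge b\,\psi_d(w'/b)-de^{-a}w'.$$
By (2), $w'/b\le\tau$, so $b\,\psi_d(w'/b)\ge w'/\tau$. Since $e^{-a}=\tau^{-2}$, we obtain $J\ge(1-d/\tau)\,b\,\psi_d(w/b)$.

With $z=w/b$, the right side of (4) is thus at least
$$(1-O(\eta))\,w\left(\frac{\psi_d(z)}z+\frac z\tau\right).$$
The expression in the last parentheses is at least $\delta_d(\tau)$ when $z\ge1$, and at least 1 when $z<1$. This proves (3). $\square$

## 4. High dimensions

We will approximately enclose every block decreasing density between two functions from a small family, and then turn these enclosures into an estimate. Throughout this section, $C$ denotes a universal constant whose value may change.

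### 4.1. Approximate containers in the grid

The first lemma uses the pairing argument familiar from noncommutative Khintchine inequalities [7].

**Lemma 4.1.** *Let $V\subset\mathbb Z^d$ be finite. Let $M$ be a real symmetric matrix indexed by $V$, with $M_{uv}=0$ unless $\|u-v\|_1=1$, whose rows have Euclidean norm at most $s$. For every integer $m\ge1$, at most $|V|e^{-m}$ eigenvalues of $M$ exceed $s\sqrt{em}$ in absolute value.*

*Proof.* A closed walk of length $2m$ crosses each hyperplane $\{x_i=t+1/2\}$, $t\in\mathbb Z$, an even number of times. Its steps can therefore be paired so that paired steps cross the same hyperplane.

Fix one of the $(2m-1)!!\le m^m$ pairings. The absolute weight of a compatible walk is at most the average of two products of squared entries of $M$: one over the earlier steps of the pairs, and one over the later steps.

Sum the first product over compatible walks from a given vertex. Each earlier step contributes at most $s^2$. Each later step has at most one choice, since a vertex has at most one edge across a given hyperplane. The sum is thus at most $s^{2m}$. Reversing time treats the second product. Hence $\operatorname{tr}M^{2m}\le|V|(ms^2)^m$, and the claim follows. $\square$

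Consider now a subgraph $G$ of the grid, with vertex set $V$, maximum degree at most $d$, and edge weights in $[0,64/d]$. For $K\subseteq V$, let $w(K)$ be the total weight of the edges inside $K$, and let $D(K)$ be the sum of the weighted degrees of its vertices. Fix an independent set $I_0$ that meets every edge. Fix also a set $Z\subseteq V$ outside of which all weighted degrees are at least $1/2$.

The next result is an approximate form of the graph containers that go back to Kleitman and Winston [11]. Its proof combines an energy argument in the style of Frieze and Kannan [10] with enumeration of large eigenspaces, as in Arora, Barak and Steurer [3]. What matters is that a loss *linear* in $m/d$ buys a saving exponential in $m$.

**Proposition 4.2.** *There are universal constants $c_0,C_0>0$ with the following property. For every integer $1\le m\le c_0d$ and every $0<\gamma\le1$, there is a family $\mathcal K$ of subsets of $V$ with*
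$$\log|\mathcal K|\le|Z|+\log(|V|+1)+C_0(d/\gamma)^2(1+|V|e^{-m}),$$
*such that for every independent set $I$, some $K\in\mathcal K$ satisfies*
$$\Lambda:=D(K\setminus I)+8D(I\setminus K)\le\left(1+\frac{C_0m}d\right)w(I^c)+C_0\gamma\,|I\triangle I_0|.$$

*Proof.* We describe how to encode $K$. First record $I\cap Z$ and $a=|I\triangle I_0|$. If $a=0$, take $K=I_0$. Otherwise, let $\Pi$ be the Euclidean projection onto the convex set
$$\{g\in[0,1]^V:\ g_u+g_v\le1\text{ on every edge }uv,\ \ g=\mathbf 1_I\text{ on }Z\}.$$
This set contains $\mathbf 1_I$, so $\Pi$ does not increase distances to $\mathbf 1_I$. We maintain a point $g$ of this set, starting from $\Pi(\mathbf 1_{I_0})$, and write $\xi=\mathbf 1_I-g$. Initially $\|\xi\|^2\le a$.

Put $\kappa=1/36$, $m'=4em/\kappa^4$ and $\rho=\gamma\sqrt a/d$. The point $g$ determines the following objects.

- The set $K=\{g>\kappa\}$, which agrees with $I$ on $Z$.
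- The vector $\phi$ of weighted degrees in $G[K^c]$, extended by zero.
- The weighted adjacency matrix $B$ of the edges between $K$ and $K^c$.
- The subgraph $H$ obtained from $G[K]$ by repeatedly deleting vertices of degree less than $m'$, its unweighted adjacency matrix $A_H$, and its degree vector $t$.
- The matrix $Q$ with entries $(t_ut_v)^{-1/2}$ on the edges of $H$ and zero elsewhere.

The rows of $B$ and $Q$ have norms at most $64/\sqrt d$ and $1/\sqrt{m'}$, respectively. Also $\|B\|\le64$ and $\|Q\|\le1$. Let $E_B$ and $E_Q$ be spanned by their eigenvectors with eigenvalues of absolute value greater than $64\sqrt{em/d}$ and $\kappa^2/2$, respectively.

Let $U$ be the span of $\mathbf 1_KE_B$, $\sqrt t\,E_Q$, $\phi$ and $A_Hg$, where the first two products are pointwise. By Lemma 4.1, $\dim U\le2+2|V|e^{-m}$.

We make the following moves for as long as one of them is possible.

1. If the projection of $\xi$ onto $U$ has norm at least $\rho$, choose $z$ with $\langle z,\xi\rangle\ge\rho/2$ from a fixed $1/2$-net of the unit sphere of $U$, of size at most $5^{\dim U}$. Replace $g$ by $\Pi(g+\rho z/2)$.
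2. If $|K\triangle I|\le\|\xi\|^2-\rho^2$, replace $g$ by $\Pi(\mathbf 1_K)$.

Each move reduces $\|\xi\|^2$ by at least $\rho^2/4$, so there are at most $4(d/\gamma)^2$ moves. Recording them determines the final set $K$. This gives the bound on $|\mathcal K|$.

At the end,
$$|\langle\xi,z\rangle|\le\rho\|z\|\quad(z\in U),\qquad\|\xi\|^2\le|K\triangle I|+\rho^2\le2\Lambda+\rho^2.\tag{5}$$
Since $|\xi|\ge\kappa$ on $K\triangle I$, we also have $|K\triangle I|\le Ca$. Write $\mathcal E=(m/d)\|\xi\|^2+\gamma a$.

*The missed vertices.* Put $Y=D(I\setminus K)$. Then $Y=\langle\mathbf 1_I,\phi\rangle+X$, where $X$ is the weight of the edges from $I\setminus K$ to $K$.

Every edge inside $K^c$ meets $I_0\setminus K$, a set of size at most $Ca$. Hence $\|\phi\|^2\le128\,w(K^c)\le Ca$, and (5) gives
$$\langle\mathbf 1_I,\phi\rangle\le\langle g,\phi\rangle+C\gamma a\le2\kappa\,w(K^c)+C\gamma a.$$

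A vertex $v\in K$ with a neighbor in $I$ has $\xi_v<-\kappa$. Moreover $|I\setminus K|\le2Y$, and by (5) the projection of $\mathbf 1_K\xi$ onto $E_B$ has norm at most $\rho$. Therefore
$$\kappa X\le-\langle\mathbf 1_{I\setminus K},B(\mathbf 1_K\xi)\rangle\le64\sqrt{2Y}\left(\sqrt{em/d}\,\|\xi\|+\rho\right).$$
It follows that $X\le Y/2+C\mathcal E$. Thus $Y\le4\kappa\,w(K^c)+C\mathcal E$, that is,
$$9Y\le w(K^c)+C\mathcal E.\tag{6}$$

*The edges inside $K$.* A non-isolated vertex of $G[K]$ has $\kappa<g<1-\kappa$, and hence $|\xi|>\kappa$. There are at most $\|\xi\|^2/\kappa^2\le Ca$ such vertices. If $e_H$ is the number of edges of $H$, then $e_H\le Cda$ and $\|A_Hg\|\le Cd\sqrt a$.

Since $I$ is independent,
$$0=\langle\mathbf 1_I,A_H\mathbf 1_I\rangle=\langle g,A_Hg\rangle+\langle\xi,A_Hg\rangle+\langle\sqrt t\,\mathbf 1_I,Q(\sqrt t\,\xi)\rangle.$$
The first term is at least $2\kappa^2e_H$. The second has absolute value at most $C\gamma a$, by (5). In the third, both $\sqrt t\,\mathbf 1_I$ and $\sqrt t\,\xi$ have norm at most $\sqrt{2e_H}$, and the projection of the latter onto $E_Q$ has norm at most $\rho\sqrt d$. So the third term has absolute value at most
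$$\kappa^2e_H+\rho\sqrt{2de_H}\le\kappa^2e_H+C\gamma a.$$
We conclude that $e_H\le C\gamma a$.

Each deletion in the construction of $H$ removes fewer than $m'$ edges. Therefore
$$w(K)\le\frac{64}d\left(e_H+\frac{m'\|\xi\|^2}{\kappa^2}\right)\le C\mathcal E.\tag{7}$$

*Conclusion.* We have $D(K)=w(V)+w(K)-w(K^c)$ and $D(I)=w(V)-w(I^c)$. By (5)–(7),
$$\Lambda=D(K)-D(I)+9Y\le w(I^c)+C\mathcal E\le w(I^c)+\frac{Cm}d\Lambda+C\gamma a.$$
Rearranging proves the claim when $c_0$ is small enough. $\square$

### 4.2. Approximate brackets

Shift the support to $\{0,\dots,k-1\}^d$. Write $|x|=\sum_ix_i$ and $L_j=\{x:|x|=j\}$. Let $\mu$ be the mean of $p_\beta$, and put
$$r=e^{-\beta},\quad h=h_k(\beta),\quad\theta=\frac1{1+\sqrt r},\quad\gamma=\frac1{kd}.$$
Under $p_\beta^{\otimes d}$, every point of $L_j$ has probability $e^{-dh-\beta(j-\mu d)}$. Thus
$$|L_0|+\dots+|L_j|\le e^{dh+\beta(j-\mu d)}.\tag{8}$$

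We measure the quality of a proposed enclosure $a\le y\le b$ by
$$\Psi(y,a,b)=\theta^2(y-a)_++(1-\theta)^2(b-y)_++(a-y)_++(y-b)_+.$$

**Proposition 4.3.** *There are universal constants $c_1,d_0>0$ such that, if $0<\beta k\le c_1$ and $d\ge d_0$, there is a family $\mathcal P$ of pairs of functions with $\log|\mathcal P|\le(kd)^Ce^{dh}$ and*
$$\sup_{f\in\mathcal B_{k,d}}\ \min_{(a,b)\in\mathcal P}\ \sum_x\Psi(f(x),a(x),b(x))\le\tanh(\beta/4)+\frac C{\beta k^2d}.$$

*Proof.* Take $c_1\le\min\{1/2048,\ c_0/2,\ C_0^{-1/2}\}$ and $d_0\ge\max\{2/c_0,\ C_0\}$.

*Edge weights.* For $-1\le s\le k-1$, define
$$\omega_s=r^{-s-1}\sum_{t\le s}r^t(\mu-t)=\frac{r^{-s-1}}{\sum_ur^u}\sum_{t\le s<u}r^{t+u}(u-t),$$
where $t$ and $u$ range over $\{0,\dots,k-1\}$. Since $r^{2k}\ge1/2$, the two expressions give
$$\omega_{s-1}=r\omega_s+s-\mu,\qquad\tfrac14(s+1)(k-1-s)\le\omega_s\le(s+1)(k-1-s).$$
In particular, $\omega_{-1}=\omega_{k-1}=0$, $\omega_s\le k^2$ and $|\omega_s-\omega_{s-1}|\le2k$. The average of $\omega_0,\dots,\omega_{k-1}$ is at least $k^2/32$.

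Set
$$\Omega(x)=\sum_i\omega_{x_i},\qquad\bar\Omega=\max\{\Omega,k^2d/64\},\qquad Z=\{\Omega<k^2d/64\}.$$
Hoeffding's inequality and (1) give $|Z|\le k^de^{-d/2048}\le e^{dh}$.

Give the edge from $x$ to $x+e_i$ the weight $\omega_{x_i}/\bar\Omega(x)\le64/d$. Let $D^+(x)$ and $D^-(x)$ be the weights of the edges joining $x$ to the next and previous levels. Then $D^+=\Omega/\bar\Omega\le1$, with equality outside $Z$. The function $\bar\Omega$ changes by at most $2k$ along an edge, so the recurrence for $\omega$ gives
$$\left|D^-(x)-rD^+(x)-\frac{|x|-\mu d}{\bar\Omega(x)}\right|\le\frac{C_1}{kd}$$
for a universal $C_1$. Put $j_0=\lceil\mu d+C_1k\rceil$. Since $\bar\Omega\le k^2d$, for every $x$ we have
$$D^-(x)\ge rD^+(x)+\frac{|x|-j_0}{\bar\Omega(x)}.\tag{9}$$

*Down-sets.* Let $A$ be a set whose indicator is block decreasing. Let
$$\partial_j=\sum_{x\in A\cap L_{j-1}}D^+(x)-\sum_{x\in A\cap L_j}D^-(x)\ge0.$$
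This is the weight of the edges from $A\cap L_{j-1}$ to $L_j\setminus A$.

For each level $j>j_0$, apply Proposition 4.2 to the graph between $L_{j-1}$ and $L_j$, with
$$I_0=L_{j-1},\qquad I=(L_{j-1}\setminus A)\cup(L_j\cap A),\qquad m=\lceil\beta(j-j_0)\rceil\le c_0d.$$
Outside $Z$, the weighted degrees equal 1 on $L_{j-1}$ and are at least $r\ge1/2$ on $L_j$, by (9). Also $w(I^c)=\partial_j$. Call the resulting set $K_j$ and its cost $\Lambda_j$.

Define sets $S$ and $T$ to agree with $A$ on $Z$ and on the levels up to $j_0$. On the rest of $L_j$, let $S$ agree with $L_j\setminus K_{j+1}$, and let $T$ agree with $K_j$. The top level lies in $Z$, so this is well defined. By (8), the logarithm of the number of possible pairs $(S,T)$ is at most $(kd)^Ce^{dh}$.

Since $(1-\theta)^2=r\theta^2$ and $\theta^2\ge1/4$,
$$\sum_x\Psi(\mathbf 1_A,\mathbf 1_S,\mathbf 1_T)\le\theta^2\bigl(|A\setminus S|+r|T\setminus A|+4|S\setminus A|+4|A\setminus T|\bigr)\le\theta^2\sum_{j>j_0}\Lambda_j.\tag{10}$$

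To sum the costs, put
$$\sigma_j=\begin{cases}1+C_0\bigl(1+\beta(j-j_0)\bigr)/d,&j\ge j_0,\\[1mm] \sigma_{j_0}\left(1+\dfrac{64(j_0-j)}{(1-r)k^2d}\right)^{-1},&j<j_0.\end{cases}$$
Then $0\le\sigma_{j+1}-\sigma_j\le C/(\beta k^2d)$. We claim that, for $x\in L_j$,
$$\sigma_j\bigl(D^+(x)-D^-(x)\bigr)\le\sigma_{j_0}(1-r).$$
For $j<j_0$, this follows from (9) and $\bar\Omega\ge k^2d/64$. For $j\ge j_0$, (9) bounds the left side by
$$\sigma_{j_0}(1-r)+\frac{j-j_0}d\left(C_0\beta^2-\frac1{k^2}\right),$$
and the last term is non-positive. Summation by parts now gives
$$\begin{aligned}\sum_{j>j_0}\Lambda_j&\le\sum_{j\ge1}\sigma_j\partial_j+2C_0\gamma|A|\\&=\sum_{x\in A}\bigl(\sigma_{|x|+1}D^+(x)-\sigma_{|x|}D^-(x)\bigr)+2C_0\gamma|A|\\&\le\left(1-r+\frac C{\beta k^2d}\right)|A|.\end{aligned}\tag{11}$$

*Densities.* Round $f$ down to a fixed geometric grid of ratio $1+\gamma$, running from 1 to the first value below $\gamma k^{-d}$. Round smaller values to zero. The result $f'$ satisfies $f'\le f$ and $\|f-f'\|_1\le2\gamma$. It has the form $f'=\sum_i\nu_i\mathbf 1_{A_i}$, with at most $(kd)^C$ down-sets $A_i$ and coefficients $\nu_i\ge0$ that do not depend on $f$.

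Take $a=\sum_i\nu_i\mathbf 1_{S_i}$ and $b=\sum_i\nu_i\mathbf 1_{T_i}$, where $(S_i,T_i)$ is the pair constructed for $A_i$. The number of such pairs $(a,b)$ is as required. The function $\Psi$ is subadditive, positively homogeneous, and 2-Lipschitz in its first argument. The proposition follows from (10), (11) and the identity $\theta^2(1-r)=\tanh(\beta/4)$. $\square$

### 4.3. The estimator

A minimum distance estimate, as used in [9], would lose a constant factor in the risk, which we cannot afford. We use the following inequality instead.

**Lemma 4.4.** *For all real $a,b,q$, there is $\varphi=\varphi(a,b,q)\in[0,1]$ such that*
$$(y-q)_+\le\Psi(y,a,b)+\varphi\cdot(y-q)\qquad\text{for all real }y.$$

*Proof.* Write $\Psi(y)=\Psi(y,a,b)$. We first show that, for $y_0<y_1$,
$$\sqrt{\Psi(y_0)}+\sqrt{\Psi(y_1)}\ge\sqrt{y_1-y_0}.$$
By translation and scaling, assume that $y_0=0$ and $y_1=1$. Let $s$ and $t$ be the points of $[0,1]$ nearest to $a$ and $1-b$. The left side is at least
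$$\sqrt{(1-\theta)^2(1-t)+s}+\sqrt{\theta^2(1-s)+t}.$$
This is concave in $(s,t)$, and it is at least 1 at the four corners of the unit square.

By the Cauchy–Schwarz inequality, it follows that
$$\frac{\Psi(y_0)}{q-y_0}+\frac{\Psi(y_1)}{y_1-q}\ge1\qquad\text{for }y_0<q<y_1.$$
Hence $\varphi=\min\{1,\inf_{y<q}\Psi(y)/(q-y)\}$ works. $\square$

*Proof of the upper bound in Theorem 2.2.* Suppose first that Proposition 4.3 applies, and let $\varepsilon_1$ be the bound that it gives. For a density $q$, let $\Phi(q)$ consist of the functions $x\mapsto\varphi(a(x),b(x),q(x))$ with $(a,b)\in\mathcal P$. By Lemma 4.4,
$$\mathrm{TV}(f,q)\le\varepsilon_1+\max_{\varphi\in\Phi(q)}\langle f-q,\varphi\rangle.\tag{12}$$

We control the last term by multiplicative weights, much as in Trevisan, Tulsiani and Vadhan [15]. Start from the uniform density $q_1$, and run $J=\lceil d\log k/\gamma^2\rceil$ rounds. In round $t$, let $\hat\mu_t$ be the empirical density of $\lceil\log(2|\mathcal P|)/\gamma^2\rceil$ fresh observations. Choose $\varphi_t\in\Phi(q_t)$ to maximize $\langle\hat\mu_t-q_t,\varphi\rangle$, and set $q_{t+1}\propto q_te^{\gamma\varphi_t}$.

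Hoeffding's lemma gives both
$$\mathbf E\max_{\varphi\in\Phi(q_t)}|\langle\hat\mu_t-f,\varphi\rangle|\le\gamma$$
and
$$\mathrm{KL}(f\|q_{t+1})-\mathrm{KL}(f\|q_t)\le-\gamma\langle f-q_t,\varphi_t\rangle+\gamma^2/8.$$
Since $\mathrm{KL}(f\|q_1)\le d\log k$, the average of $\langle f-q_t,\varphi_t\rangle$ over the rounds is at most $2\gamma$. By (12) and convexity, the estimate $J^{-1}\sum_{t\le J}q_t$ has risk at most $\varepsilon_1+4\gamma$. So, for a universal $C_2$,
$$\mathcal R_n(\mathcal B_{k,d})\le\tanh(\beta/4)+\frac{C_2}{\beta k^2d}\qquad\text{if }n\ge(kd)^Ce^{dh_k(\beta)}.\tag{13}$$

Now let $\varepsilon=\tanh(\beta/4)\le c/k$, with $c$ small enough that $\beta k\le c_1$. Put $C_3=\max\{20C_2,d_0\}$.

If $\beta^2k^2d\le C_3$, then $k^d\le Ce^{dh_k(\beta)}$ by (1). The empirical density has risk at most $\sqrt{k^d/n}$, which suffices.

Otherwise $d\ge d_0$, and we apply (13) with
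$$\beta'=\beta-\frac{C_3}{2\beta k^2d}\ge\frac\beta2.$$
Since $\tanh(\beta'/4)\le\varepsilon-(\beta-\beta')/5$, the risk is at most $\varepsilon$. By (1), $dh_k(\beta')\le dh_k(\beta)+C_3/2$. Finally $kd\le d/\varepsilon$, which gives the stated bound. $\square$

## 5. Tree-based estimators

By central symmetry, a non-negative affine function on a box is at most twice its average.

*Proof of Theorem 2.3(a).* Write $f(x)=1/(xH)$, where $H\ge\log k$ is the $k$-th harmonic number. Consider a piece of $q$ with $m$ points and mass $w$. At its $i$-th point, $f\le1/(iH)$ and $q\le2w/m$. Its contribution to the overlap is therefore at most
$$\int_0^m\min\left\{\frac{2w}m,\frac1{xH}\right\}dx=\frac{\psi_1(2wH)}H.$$
By concavity, the total is at most $(n/H)\psi_1(2H/n)\le\psi_1(2\tau)/\tau$. $\square$

*Proof of Theorem 2.3(b).* Choose $\beta,s>0$ with $\alpha+s<h_k(\beta)$, and let $f_d=p_\beta^{\otimes d}$.

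The pieces with at most $e^{sd}$ points cover at most $e^{(\alpha+s)d}$ points altogether. By the law of large numbers for $\log f_d(X)$, every set of this size has $f_d$-mass $o(1)$, uniformly.

Any other piece $Q$ has at least $sd/\log k$ sides of length greater than 1. On such a side, the Hellinger affinity between the uniform law and the conditional law of $p_\beta$ is at most some $\rho=\rho(k,\beta)<1$. Affinities multiply over coordinates, so
$$\sum_Q\min\{f_d,q\}\le\sqrt{\frac{2q(Q)}{|Q|}}\sum_Q\sqrt{f_d}\le\rho^{sd/\log k}\sqrt{2q(Q)f_d(Q)}.$$
By the Cauchy–Schwarz inequality, these pieces contribute at most $\sqrt2\,\rho^{sd/\log k}=o(1)$ in total. $\square$

## 6. Discussion

Our results do not give the sharp constant in the middle regime of [9]. We also do not know the exponent of $n^*(k,d,\varepsilon)$ for $\varepsilon>c/k$. When $k\varepsilon$ is large, we expect bins of growing length, as in [4, 5], to give harder examples than those of Appendix A.2. The estimator of Section 3 is simple to compute, but that of Section 4 searches a very large family.

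It would be interesting to have a version of Theorem 2.2 for densities that are also convex in each coordinate. Convexity constrains three values at a time, so our method would need an analogue of Proposition 4.2 for hypergraphs.

## Appendix A. Lower bounds

### A.1. Proof of the lower bound on the risk in Theorem 2.1

We use a mixture of many random components, most of which are never observed. Rubinfeld and Servedio [13] used mixtures of random subcubes in a similar way.

Let $\phi(x)=\prod_i\ell(1-x_i)^{\ell-1}$ on $(0,1]^d$, and zero elsewhere. For $t\in[\tau,k]^d$, let
$$\phi_t(x)=\frac{\phi(x_1/t_1,\dots,x_d/t_d)}{t_1\cdots t_d},$$
and let $f_t$ be the average of $\phi_t$ over unit cells. Then $f_t\in\mathcal B_{k,d}$, and $f_t\in\mathcal F_{k,\ell}$ when $d=1$. Each marginal of $\phi_t$ is monotone and bounded by $\ell/\tau$. So both $\|f_t-\phi_t\|_1$ and the mass of $\phi_t$ outside $[1,k]^d$ are at most $d\ell/\tau$.

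Put $V=(\log k)^d$ and $V_0=(\log(k/\tau))^d$. Draw $T_1,\dots,T_M$ independently from the density $\lambda/V_0$ on $[\tau,k]^d$, and let
$$f=\frac1M\sum_{j=1}^Mf_{T_j}.$$
This density belongs to the class, by convexity.

Generate each observation by first choosing the index of its component, and condition on these indices. The observed components contribute at most $n/M$ to the overlap. For every other $j$, the vector $T_j$ is independent of the estimate $q$, which we view as a step density.

The function $\Gamma(s)=\int\min\{\phi/M,s\lambda\}$ is increasing and concave. The substitution $y_i=x_i/t_i$, followed by Jensen's inequality, gives
$$\mathbf E_{T_j}\int_{[1,k]^d}\min\{\phi_{T_j}/M,q\}\le\frac1{V_0}\int_{[1,k]^d}\lambda\,\Gamma(q/\lambda)\le\frac V{V_0}\,\Gamma(1/V).$$
Put $z=V/M$. Since $\phi\le\ell^d$ on the unit cube, $V\Gamma(1/V)\le\psi_d(\ell^dz)$. The map $y\mapsto\min\{y,q\}$ is subadditive, so the expected overlap of $f$ and $q$ is at most
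$$\frac z\tau+\frac V{V_0}\cdot\frac{\psi_d(\ell^dz)}z+O(1/\tau).$$

Let $z^*=\tau^{1/2+o(1)}$ attain $\delta_d(\tau)$, and take $M=\lceil V/z^*\rceil$. Since $V\ge\tau$, we have
$$1\le z^*/z\le1+\tau^{-1/2+o(1)},\qquad V/V_0=1+O(\tau^{-1/d}\log\tau).$$
Taking $\ell=1$ proves the first assertion. For the second, take $d=1$ and note that $\psi_1(\ell z)=\psi_1(z)+\log\ell\sim\psi_1(z)$. $\square$

### A.2. Proof of the lower bound in Theorem 2.2

We randomize a single level of the grid. Hard instances embedded in levels of the Boolean cube were used for testing by Aliakbarpour et al. [2]. We keep the notation of Section 4.2 and assume that $\beta k\le1$.

Let $P$ be the law of a sum $Y$ of $d$ independent variables with law $p_\beta$, and let $j$ be a mode of $P$. As a convolution of log-concave sequences, $P$ is unimodal.

Let $Y_0\sim p_\beta$ be independent of $Y$. Given $Y_0+Y=j+k-1$, the law of $Y_0$ is proportional to $p_\beta(s)P(j+k-1-s)$. The second factor is non-decreasing in $s$, so the conditional mean is at least $\mu$. By exchangeability, this mean equals $(j+k-1)/(d+1)$. Hence $j\ge\mu d-k$.

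Put $N=|L_j|$ and $B=\sum_{i<j}|L_i|$. Since $P(j)\ge1/(kd)$ and $|L_{j-i}|\le r^iN$,
$$N\ge\frac{e^{dh-1}}{kd},\qquad B\le\frac{r}{1-r}N.$$

Let $\pi=\sqrt r/(1+\sqrt r)\ge1/3$ and $s=\lfloor\pi N\rfloor$, and suppose that $n+1<\pi N$. Let $f$ be uniform on the union of all levels below $j$ and a uniformly random $s$-subset of $L_j$. Then $f$ is block decreasing.

Given the sample, each unobserved point of $L_j$ lies in the support with probability at most $\pi$. It therefore contributes at most $\pi q(x)$ to the expected overlap with an estimate $q$. Each of the at most $B+n$ points that are observed or lie below level $j$ contributes
$$\min\left\{q(x),\frac1{B+s}\right\}\le\pi q(x)+\frac{1-\pi}{B+s}.$$
Since $\sum q=1$, we obtain
$$\mathcal R_n(\mathcal B_{k,d})\ge\frac{(1-\pi)(s-n)}{B+s}\ge\frac{\pi(1-\pi)}{\pi+r/(1-r)}\left(1-\frac{n+1}{\pi N}\right)=\tanh(\beta/4)\left(1-\frac{n+1}{\pi N}\right).$$

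Now let $\varepsilon=\tanh(\beta/4)\le c/k$. Apply this bound with $\beta'$ in place of $\beta$, where $\tanh(\beta'/4)=(1+1/d)\varepsilon$. For small $c$ we have $\beta'k\le1$, and (1) gives $dh_k(\beta')\ge dh_k(\beta)-C$. The risk exceeds $\varepsilon$ whenever $n+1<\pi N/(d+1)$. Therefore
$$2n^*\ge n^*+1\ge\frac{\pi N}{d+1}\ge\frac{e^{dh_k(\beta)}}{Ckd^2}.\qquad\square$$

## References

[1] J. Acharya, C. Daskalakis and G. Kamath. Optimal testing for properties of distributions. *NeurIPS*, 2015.

[2] M. Aliakbarpour, T. Gouleakis, J. Peebles, R. Rubinfeld and A. Yodpinyanee. Towards testing monotonicity of distributions over general posets. *COLT*, 2019.

[3] S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM* 62, 2015.

[4] G. Biau and L. Devroye. On the risk of estimates for block decreasing densities. *J. Multivariate Anal.* 86, 2003.

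[5] L. Birgé. Estimating a density under order restrictions: nonasymptotic minimax risk. *Ann. Statist.* 15, 1987.

[6] L. Birgé. On the risk of histograms for estimating decreasing densities. *Ann. Statist.* 15, 1987.

[7] A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319, 2001.

[8] L. Devroye and J. Hamdan. Density estimation using cellular binary trees and an application to monotone densities. arXiv:2203.08006.

[9] L. Devroye and T. Reddad. Discrete minimax estimation with trees. *Electron. J. Stat.* 13, 2019. arXiv:1812.06063.

[10] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[11] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.

[12] M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.* 23, 1952.

[13] R. Rubinfeld and R. Servedio. Testing monotone high-dimensional distributions. *Random Structures Algorithms* 34, 2009.

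[14] R. Rubinfeld and A. Vasilyan. Monotone probability distributions over the Boolean cube can be learned with sublinear samples. *ITCS*, 2020. arXiv:2002.03415.

[15] L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
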